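\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cneg}{{\sim}}

\title{A Short Proof that Propositional Theories are\\
Strongly Equivalent to Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cabalar and Ferraris showed that, under the answer set semantics, each
propositional theory has a strongly equivalent disjunctive program, with
negation allowed in rule heads. We prove this theorem from the definitions
in two short paragraphs, for theories and signatures of any cardinality.
The only fact used about an arbitrary formula is that its satisfaction
depends just on the finitely many atoms occurring in it. Combined with known
tools from circuit complexity, the same method translates finite theories,
in polynomial time and without new atoms, into strongly equivalent programs
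with nested expressions. This answers a question of Cabalar and Ferraris.
\end{abstract}

\section{Introduction}

Answer sets were first defined for rules of a restricted shape~\cite{GL88},
then for rules with nested expressions~\cite{LTT99}. Equilibrium
Logic~\cite{Pea97} defines them for all propositional theories, so that an
implication may occur anywhere, as in
\begin{equation}\label{example}
(q\to p)\vee r.
\end{equation}
Cabalar and Ferraris~\cite{CF07} proved that this freedom can always be
dispensed with:
\begin{quote}
any propositional theory can be exchanged for a logic program without
changing the answer sets, whatever other formulas are present.
\end{quote}
For instance, (\ref{example}) can be exchanged for the rules
\begin{equation}\label{tworules}
q\to p\vee r,\qquad\qquad \neg p\to\neg q\vee r.
\end{equation}

The proofs we know fall into three groups. Those in the first take the
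formula apart, connective by connective, in the logic of here-and-there
(\cite[Section~3]{CF07}, \cite{CPV05}, \cite{Min10}). Those in the second go
through an encoding in another logic. Lee and Palla~\cite{LP07} use
classical logic. Heuer and Wernhard~\cite[Procedure~7]{HW24} read rules off
a conjunctive normal form over two copies of the signature, and
Wernhard~\cite{Wer26a,Wer26b} does the same with an extra connective for
``not here''. To reach the theorem along these lines, one has to translate
the formula and justify both the encoding and the decoding.

The third approach, which is the shortest and the closest to ours, builds a
program with exactly the countermodels of the theory~\cite[Section~4]{CF07}.
It starts from the persistence of truth from ``here'' to ``there'' and its
consequence for negation (Properties~1 and~2 of that paper). It then
determines the models of each rule body (Lemma~3), classifies the
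countermodels of each rule by a case analysis (Proposition~1), and
assembles the rules by means of total-closed sets (Theorem~2).

We keep the idea of one rule per countermodel but need none of those five
steps. The reason is that we never compute the countermodels of a rule. We
only ask which interpretations \emph{violate} it, by satisfying its body and
not its head. Failing a rule and violating it differ by a condition on the
``there'' world, which the definition of an answer set tests anyway.
Moreover, it takes no work to write a rule violated by a single
interpretation of finitely many atoms: put the literals that it satisfies in
the body, and all the other literals in the head. The passage from clauses to rules
in~\cite{HW24,Wer26a} is the nearest precedent for the first observation,
although it is justified there using persistence.

Section~\ref{sec:prelim} gives the definitions, and Section~\ref{sec:proof}
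contains the whole proof. Section~\ref{sec:nf}, on which that proof does not
depend, applies the method to obtain nested programs of polynomial size.

\section{Preliminaries}\label{sec:prelim}

Fix a set $\Sigma$ of atoms, finite or infinite. \emph{Formulas} are built
from atoms and $\bot$ with $\wedge$, $\vee$ and $\to$. We write $\neg F$ for
$F\to\bot$ and $\top$ for $\neg\bot$. A \emph{theory} is any set of
formulas. A \emph{literal} is an atom or a negated atom.

\subsection{Logic of here-and-there}

An \emph{interpretation} is a pair $(X,Y)$ with
$X\subseteq Y\subseteq\Sigma$. We also use $I$ and $J$ for such pairs.

\begin{definition}[Satisfaction]\label{def:sat}
The relation $\models$ is given by the following clauses:\footnote{In
\cite{CF07} the case $Z=Y$ of the last clause is phrased as classical
satisfaction of $F\to G$ by $Y$. This is the same condition, since at
$(Y,Y)$ all the clauses are the classical ones.}
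\begin{itemize}
\item $(X,Y)\not\models\bot$, and for an atom $a$, $(X,Y)\models a$ iff
$a\in X$;
\item $(X,Y)\models F\wedge G$ iff $(X,Y)$ satisfies both $F$ and $G$;
\item $(X,Y)\models F\vee G$ iff $(X,Y)$ satisfies $F$ or $G$;
\item $(X,Y)\models F\to G$ iff, for both $Z=X$ and $Z=Y$,
$(Z,Y)\models F$ implies $(Z,Y)\models G$.
\end{itemize}
\end{definition}

An interpretation satisfying a formula, or every formula of a theory, is a
\emph{model} of it; any other interpretation is a \emph{countermodel}.
For literals the definition reads
\begin{equation}\label{literals}
(X,Y)\models a \ \text{ iff }\ a\in X,\qquad\qquad
(X,Y)\models\neg a \ \text{ iff }\ a\notin Y.
\end{equation}

\subsection{Logic programs}

A \emph{nested expression} is a formula built from atoms and $\bot$ with
$\wedge$, $\vee$ and $\neg$. A \emph{rule} is an implication $B\to H$
between two nested expressions, its \emph{body} and its \emph{head}. A
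\emph{program} is a set of rules. It is \emph{nonnested} if every body is a
conjunction of literals and every head is a disjunction of literals. The
empty conjunction is $\top$ and the empty disjunction is $\bot$.

\begin{definition}[Answer set, strong equivalence~\cite{Pea97,LPV01}]
\label{def:as}
A set $Y\subseteq\Sigma$ is an \emph{answer set} of a theory $T$ if $(Y,Y)$
is a model of $T$ and no $(X,Y)$ with $X\subsetneq Y$ is. Theories $T$ and
$T'$ are \emph{strongly equivalent} if the answer sets of $T\cup U$ and
$T'\cup U$ coincide for every theory $U$.
\end{definition}

We prove the result of~\cite{CF07} in its stronger, nonnested form.

\begin{theorem}[Cabalar and Ferraris]\label{th:main}
For every theory $T$ there is a nonnested program that is strongly
equivalent to $T$ and contains only atoms occurring in $T$.
\end{theorem}

\section{Proving Theorem~\ref{th:main} by using violations}
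\label{sec:proof}

Say that $I$ \emph{violates} a rule $B\to H$ if $I\models B$ and
$I\not\models H$. In these terms, Definition~\ref{def:sat} says that $(X,Y)$
satisfies a rule iff neither $(X,Y)$ nor $(Y,Y)$ violates it.

\begin{lemma}\label{lem}
If the interpretations that violate some rule of a program $\Pi$ are exactly
the countermodels of a theory $T$, then $\Pi$ and $T$ are strongly
equivalent.
\end{lemma}

\begin{proof}
By the hypothesis, $(X,Y)$ is a model of $\Pi$ iff both $(X,Y)$ and $(Y,Y)$
are models of $T$. Fix $Y$ and a theory $U$. If $(Y,Y)\not\models T$, then
also $(Y,Y)\not\models\Pi$, so $Y$ is an answer set of neither $T\cup U$ nor
$\Pi\cup U$. If $(Y,Y)\models T$, then these two theories have the same
models with second component $Y$, so $Y$ is an answer set of both or of
neither.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $F\in T$, let $L_F$ be the finite set of literals $a$ and $\neg a$ with
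$a$ occurring in $F$. For each $F\in T$ and each countermodel $I$ of $F$,
put into $\Pi$ the rule
\begin{equation}\label{rule}
\bigwedge\{l\in L_F : I\models l\}\ \to\
\bigvee\{l\in L_F : I\not\models l\}.
\end{equation}
This rule is violated by $I$. Any $J$ that violates it satisfies the same
members of $L_F$ as $I$ does. By~(\ref{literals}), both components of $J$
then agree with those of $I$ on the atoms of $F$, so $J$ is a countermodel
of $F$ too. Hence the interpretations that violate some rule of $\Pi$ are
exactly the countermodels of $T$, and Lemma~\ref{lem} applies.
\end{proof}

For example, the countermodel $(\{q\},\{p,q\})$ of~(\ref{example}) satisfies
the literals $q$ and $\neg r$, and contributes the rule
\[
q\wedge\neg r\ \to\ p\vee\neg p\vee\neg q\vee r.
\]
Deleting the head literals that contradict the body, here $\neg q$ and $r$,
gives the rule $r_{X,Y}$ of~\cite{CF07}. Keeping them is what makes the
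verification immediate.

The translation works formula by formula, and a formula with $n$ atoms
contributes at most $3^n$ rules. In particular, $\Pi$ is finite when $T$ is.

Persistence, the property that $(X,Y)\models F$ implies $(Y,Y)\models F$, is
not used even tacitly. Indeed, the proof applies unchanged if the language
is extended by arbitrary conditions on $(X,Y)$, each depending on finitely
many atoms. Take Wernhard's $\mathsf{nh}(p)$~\cite{Wer26a}, which is
satisfied when $p\notin X$. It holds at $(\emptyset,\{p\})$ and fails at
$(\{p\},\{p\})$, so no program has the same countermodels. The proof
nevertheless shows that it is strongly equivalent, in the sense of
Definition~\ref{def:as}, to $p\to\neg p$.

\section{Normal Forms}\label{sec:nf}

Ordinary formulas are persistent~\cite[Property~1]{CF07}. If we add this
fact to the first sentence of the proof of Lemma~\ref{lem}, we find that
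$\Pi$ and $T$ have the same models. So we also recover nonnested programs as
a normal form for the logic of here-and-there.

Lemma~\ref{lem} leaves us free to choose other rules. Regard the members of
$L_F$ as Boolean variables, with $a$ and $\neg a$ counted as different
variables. Satisfaction of $F$ is a function of these variables, and the
statement that a nonnested rule is not violated is a clause in them. Thus
any conjunctive normal form of that function yields a program. For example,
$(X,Y)$ satisfies~(\ref{example}) iff
\[
r\in X,\quad\text{or both}\quad (q\in X\Rightarrow p\in X)
\quad\text{and}\quad (p\notin Y\Rightarrow q\notin Y).
\]
This says that neither rule in~(\ref{tworules}) is violated, so those two
rules are strongly equivalent to~(\ref{example}).

Without new atoms, there is no polynomial-time translation into strongly
equivalent nonnested programs~\cite{CPV05}. Cabalar and Ferraris end their
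paper by asking whether one exists when nested expressions are allowed. The
question is still recorded as open in~\cite{Ima24}, and we know of no
earlier answer. A different choice of rules in Lemma~\ref{lem} settles it.

\begin{theorem}\label{th:poly}
Given a finite theory with $n$ atoms, written with $\bot$, $\wedge$, $\vee$
and $\to$, one can compute in polynomial time a strongly equivalent program
with nested expressions that has $n+1$ rules and no new atoms.
\end{theorem}

We use one external result, due to Ajtai, Koml\'os and
Szemer\'edi~\cite{AKS83}: a sorting network with $m$ inputs and depth
$O(\log m)$ can be constructed in time polynomial in $m$. On Boolean inputs,
a comparator computes a conjunction and a disjunction. Unfolding the $k$-th
largest output into a tree therefore gives a formula in $\wedge$ and $\vee$,
of size polynomial in $m$, that is true iff at least $k$ inputs are true.
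For a set $M$ of $m$ literals, let $\theta_k(M)$ be this formula with the
members of $M$ as inputs. Put $\theta_0(M)=\top$, and $\theta_k(M)=\bot$ for
$k>m$. Then $\theta_k(M)$ is a nested expression, and
\[
I\models\theta_k(M)\quad\text{iff}\quad
\text{$I$ satisfies at least $k$ members of $M$.}
\]
Replacing negated variables by such threshold formulas, as we do below, is
Berkowitz's device for slice functions~\cite{Ber82}; Atserias, Galesi and
Pudl\'ak~\cite{AGP02} use it similarly for sequents. The first step of the
proof adapts the usual classical encoding of
here-and-there~\cite{PTW01,Lin02}.

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Let $F$ be the conjunction of the theory and let $L=L_F$. Consider Boolean
formulas whose variables are the members of $L$, with classical negation
written $\cneg$. Evaluate them at $I$ by making the variable $l$ true iff
$I\models l$. For each subformula $G$ of $F$, define Boolean formulas $G^h$
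and $G^t$ as follows. Both operations fix $\bot$ and commute with $\wedge$
and $\vee$, and
\begin{align*}
a^t&=\cneg(\neg a), & (G\to H)^t&=\cneg G^t\vee H^t,\\
a^h&=a, & (G\to H)^h&=(\cneg G^h\vee H^h)\wedge(G\to H)^t.
\end{align*}
By~(\ref{literals}) and induction along Definition~\ref{def:sat}, $G^t$ is
true at $(X,Y)$ iff $(Y,Y)\models G$, and $G^h$ is true at $(X,Y)$ iff
$(X,Y)\models G$. The size of $G^t$ is linear in that of $G$, so the size of
$F^h$ is at most quadratic in that of $F$. Let $E$ be the result of moving
$\cneg$ inward in $F^h$ until it applies only to variables.

Call the number of members of $L$ satisfied by $I$ the \emph{rank} of $I$.
It lies between $0$ and $n$, since $a$ and $\neg a$ are never both
satisfied. If $I$ has rank $k$ and $l\in L$, then
\[
I\not\models l\quad\text{iff}\quad I\models\theta_k(L\setminus\{l\}).
\]
Let $E_k$ be $E$ with each $\cneg l$ replaced by
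$\theta_k(L\setminus\{l\})$. It is built from literals, $\top$ and $\bot$
with $\wedge$ and $\vee$, so it is a nested expression, and it is satisfied
by $I$ iff it is true at $I$. Consequently, if $I$ has rank $k$, then
$I\models E_k$ iff $I\models F$. Take the program
\[
\theta_k(L)\ \to\ E_k\vee\theta_{k+1}(L)\qquad\qquad(k=0,\dots,n).
\]
The rule with index $k$ is violated exactly by the countermodels of $F$ of
rank $k$, so Lemma~\ref{lem} gives strong equivalence. Each of the $n+1$
rules is made of one copy of $E$ and at most quadratically many threshold
formulas on at most $2n$ inputs, so the program can be written in polynomial
time.
\end{proof}

\section{Conclusions}

To obtain a program strongly equivalent to a theory, it is enough to find
rules whose violators are the countermodels of the theory. Dividing the
literals between body and head provides such rules at once, and this proves
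the theorem of Cabalar and Ferraris without rewriting formulas, encoding
them in another logic, or classifying the countermodels of rules.

Grouping the countermodels by rank instead gives a polynomial translation of
finite theories into nested programs over the same atoms. Because it relies
on the sorting networks of~\cite{AKS83}, the polynomial has very large
degree, and we do not propose that translation for practical use.

\end{document}
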